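# A Short Proof that the Flow, Cut and Steiner Arborescence Relaxations of Minimum-Energy Multicasting Are Equally Strong

Claude

*Autonomous unpublished manuscript*

Minimum-energy multicasting asks for transmission powers of least total that connect a source to given destinations in a wireless network. Bauer, Haugland and Yuan proved that three integer programming models of this problem have continuous relaxations of equal value: a lifted multi-commodity flow model, a strengthened cut model, and a Steiner arborescence model in an expanded graph. We give a short proof of their theorem. Each power variable is divided among the nodes within its range, and the division is chosen to minimize the squared violation of flow conservation. The cut constraints force this violation to vanish. This equates the flow and cut models without the expanded graph and without any max-flow min-cut theorem. The Steiner arborescence model then follows by decomposing flows into paths and cycles.

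Keywords: ad hoc networks; multicasting; integer programming; continuous relaxation; network flows

## 1 INTRODUCTION

A wireless transmission is heard by every device within range, so a sender pays only for its most demanding receiver [13]. The Minimum-Energy Multicast Problem (MEMP) is to choose powers, with the smallest possible sum, that allow a message to be relayed from a source to all destinations. The problem is NP-hard [3], and lower bounds from integer programming models are therefore of interest. Early models are due to Das et al. [6].

Bauer, Haugland and Yuan [2] studied a flow model **F2**, a cut model **C2**, and a Steiner arborescence model **S**. Their main theoretical result [2, Corollary 7] is that the three continuous relaxations give the same bound on every instance. The proof passes through the expanded graph of **S** and has four parts. Solutions are normalized so that the power variables at each node sum to at most one (Proposition 1). A flow of **F2** is lifted to the expanded graph by a greedy recursion, whose bounds and flow balances are verified by cases (Lemma 4). Flows are projected back (Proposition 5). Finally, cuts are translated in both directions between the two graphs, and the max-flow min-cut theorem is applied (Proposition 6).

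Related equivalences are known in network coding. Lun et al. [11, Proposition 2] showed that, for nested ranges with increasing separable costs, flows on hyperarcs can be replaced by aggregated flows with capacity constraints like those of **F2**. For acyclic networks, Cai and Yeung [4] identify minimum cuts in a wireless hypergraph with minimum cuts in a graph with dummy nodes. The capacities of **F2** are also polymatroidal, a viewpoint developed for coded multicast in [12]. The relation between **F2** and **C2** can thus be deduced from the max-flow min-cut theorem of Lawler and Martel [10] and Hassin [9], for which Chekuri et al. [5] give proofs by duality. That route moves the work into a more general theorem.

The contribution of this paper is a direct proof of the theorem of [2]. It needs no normalization, no recursion, no cuts in the expanded graph, and no max-flow min-cut or duality theorem. One extremal argument in the original graph takes their place. Beyond compactness, the only outside fact is the decomposition of a flow into paths and cycles, and it is used for **S** alone.

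The ingredients have precedents. Our allocations are the hyperarc flows of [11], with unused capacity assigned to the sender. Lemma 1 is a form of Gale's feasibility theorem [8]. Its proof, which inspects a level set of a least-squares solution, uses an idea familiar from Fujishige's work on minimum-norm bases [7].

Section 2 states the models. Section 3 treats **F2** and **C2**, and Section 4 adds **S** and completes the proof. Section 5, which the theorem does not depend on, recovers two further equivalences of [2] from the same lemma. Section 6 concludes.

## 2 PRELIMINARIES

An instance $\mathcal I$ of MEMP consists of a complete directed graph $G=(V,A)$ on $n+1$ nodes, a source $i_0$, destinations $D\subseteq V\setminus\{i_0\}$, and power requirements $c\in\mathbb R_+^A$. We keep most of the notation of [2].

Put $N=\{1,\dots,n\}$. For each node $i$, list the other nodes as $\pi_i(1),\dots,\pi_i(n)$ in order of non-decreasing $c_{ij}$, with ties broken arbitrarily. For an arc vector $u$, abbreviate $u_{i,\pi_i(k)}$ to $u_{(ik)}$. For non-empty $U\subseteq V\setminus\{i\}$, let $\pi_i'(U)$ be the least $k$ with $\pi_i(k)\in U$. We write $\bar S=V\setminus S$, and $b(U)=\sum_{j\in U}b_j$ for a node vector $b$.

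The set $\mathcal F(G,b)$ consists of the non-negative arc vectors whose net inflow (inflow minus outflow) at each node $j$ is $b_j$. For $d\in D$, the vector $b^d$ equals $-1$ at $i_0$, $1$ at $d$, and $0$ elsewhere.

The variable $y_{(ik)}$ indicates that node $i$ transmits with power $c_{(ik)}$. The flow model is

$$
\begin{aligned}
[\mathbf{F2}]\quad \min\quad&\sum_{i\in V}\sum_{k\in N}c_{(ik)}y_{(ik)}\\
\text{s.t.}\quad&\sum_{\ell=k}^n f^d_{(i\ell)}\le\sum_{\ell=k}^n y_{(i\ell)}\quad\forall i\in V,\ k\in N,\ d\in D,&&(1)\\
&f^d\in\mathcal F(G,b^d)\quad\forall d\in D,\qquad y\in\{0,1\}^A.
\end{aligned}
$$

For $S\subsetneq V$, define

$$
\kappa_y(S)=\sum_{i\in S}\ \sum_{k=\pi_i'(\bar S)}^n y_{(ik)}.
$$

The cut model is

$$
\begin{aligned}
[\mathbf{C2}]\quad \min\quad&\sum_{i\in V}\sum_{k\in N}c_{(ik)}y_{(ik)}\\
\text{s.t.}\quad&\kappa_y(S)\ge1\quad\forall S\subsetneq V:\ i_0\in S,\ \bar S\cap D\ne\emptyset,\\
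&y\in\{0,1\}^A.
\end{aligned}
$$

The expanded graph $H$ has the nodes of $V$ and an auxiliary node $v_{ik}$ for each $i\in V$ and $k\in N$. Its arc set $A_H$ consists of

$$
a^1_{ik}=(v_{ik},\pi_i(k)),\qquad a^2_{ik}=(v_{ik},v_{i,k-1})\ \ (k\ge2),\qquad a^3_{ik}=(i,v_{ik}).
$$

Let $B^d$ extend $b^d$ by zeros. The Steiner arborescence model is

$$
\begin{aligned}
[\mathbf S]\quad \min\quad&\sum_{i\in V}\sum_{k\in N}c_{(ik)}Y_{a^3_{ik}}\\
\text{s.t.}\quad&h^d\in\mathcal F(H,B^d),\quad h^d\le Y\quad\forall d\in D,\\
&Y\in\{0,1\}^{A_H}.
\end{aligned}
$$

Replacing $\{0,1\}$ by $[0,1]$ in a model $\mathcal M$ gives its relaxation $\mathcal M^{\mathbf{LP}}$, with optimal value $\zeta(\mathcal M,\mathcal I)$.

## 3 THE FLOW- AND CUT-BASED FORMULATIONS

Fix $y\in\mathbb R_+^A$. We regard each pair $(i,k)\in V\times N$ as a *transmission* of size $y_{(ik)}$, with *range*

$$
R_{ik}=\{i,\pi_i(1),\dots,\pi_i(k)\}.
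$$

Thus $\kappa_y(S)$ is the total size of the transmissions from $S$ whose range meets $\bar S$.

An *allocation* $g$ of $y$ divides each $y_{(ik)}$ into shares $g_{ik}(j)\ge0$, $j\in R_{ik}$, that sum to $y_{(ik)}$. Shares outside the range are zero, and the sender's own share represents unused capacity. The *flow* of $g$ is given by $f_{ij}=\sum_k g_{ik}(j)$ for $j\ne i$. Its net inflow at node $j$ is

$$
\sum_{i\in V}\sum_{k\in N}g_{ik}(j)-\sum_{k\in N}y_{(jk)}.\qquad(2)
$$

The following lemma is the core of the proof.

**Lemma 1** *Let $y\in\mathbb R_+^A$ and $b\in\mathbb R^V$ satisfy $b(V)=0$ and $b(\bar S)\le\kappa_y(S)$ for all $S\subsetneq V$. Then some allocation of $y$ has its flow in $\mathcal F(G,b)$.*

**Proof.** For an allocation, let $e_j$ be $b_j$ minus the net inflow at $j$, so that $e(V)=0$. The allocations form a non-empty compact set, so we may choose one that minimizes $\sum_j e_j^2$. Suppose that $\bar S=\{j:e_j>0\}$ is non-empty.

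A transmission whose range contains a node $j'\in\bar S$ gives nothing to any $j\in S$. Otherwise we could move a small amount $\varepsilon$ from the share of $j$ to that of $j'$. By (2), this would change the sum of squares by $2\varepsilon(e_j-e_{j'}+\varepsilon)<0$.

Hence the flow entering $\bar S$ is exactly $\kappa_y(S)$. No flow leaves $\bar S$, because each sender lies in its own range. This gives the contradiction

$$
0<e(\bar S)=b(\bar S)-\kappa_y(S)\le0.
$$

Therefore $e\le0$, and $e(V)=0$ yields $e=0$. □

**Proposition 2** *For $y\in[0,1]^A$ and $d\in D$, the following are equivalent.*

- (A) *Some allocation of $y$ has its flow in $\mathcal F(G,b^d)$.*
- (F) *Some $f^d\in\mathcal F(G,b^d)$ satisfies (1) for all $i$ and $k$.*
- (C) *$\kappa_y(S)\ge1$ whenever $i_0\in S$ and $d\in\bar S$.*

**Proof.** (A) ⇒ (F). The flow of any allocation satisfies (1), since only the transmissions $(i,\ell)$ with $\ell\ge k$ contribute to the arcs from $i$ to $\pi_i(k),\dots,\pi_i(n)$.

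(F) ⇒ (C). At least one unit of flow leaves $S$, so (1) gives

$$
1\le\sum_{i\in S}\sum_{j\in\bar S}f^d_{ij}\le\sum_{i\in S}\ \sum_{\ell=\pi_i'(\bar S)}^n f^d_{(i\ell)}\le\kappa_y(S).
$$

(C) ⇒ (A). We have $b^d(\bar S)=1$ for the sets in (C), and $b^d(\bar S)\le0$ for all other sets. Lemma 1 therefore applies. □

Taking all $d\in D$, we see that $\mathbf{F2^{LP}}$ and $\mathbf{C2^{LP}}$ admit the same vectors $y$.

## 4 THE STEINER ARBORESCENCE MODEL

We use the flow decomposition theorem [1, Theorem 3.5]: every $h\in\mathcal F(H,B^d)$ is a convex combination of simple directed $i_0$–$d$ paths plus a non-negative combination of directed cycles. Here paths and cycles are identified with their incidence vectors.

Between consecutive visits to $V$, a walk in $H$ follows a path of the form

$$
P_{ikm}=(i,v_{ik},v_{i,k-1},\dots,v_{im},\pi_i(m)),\qquad 1\le m\le k\le n,
$$

which we call a *hop*. The *lift* of an allocation $g$ sends $g_{ik}(\pi_i(m))$ units along each hop $P_{ikm}$. The lift is balanced at the auxiliary nodes, and at the nodes of $V$ it has the same net inflow as the flow of $g$. It carries at most $y_{(ik)}$ on $a^3_{ik}$.

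Let $Y^y$ equal $y_{(ik)}$ on each arc $a^3_{ik}$, and one on all other arcs of $H$.

**Proposition 3** *For $y\in[0,1]^A$ and $d\in D$, condition (A) holds if and only if some $h\in\mathcal F(H,B^d)$ satisfies $h\le Y^y$.*

**Proof.** Given (A), lift the allocation, decompose the lift, and discard the cycles. No arc flow increases. What remains is a convex combination of simple $i_0$–$d$ paths, so it lies in $\mathcal F(H,B^d)$ and is at most one on every arc. It is thus bounded by $Y^y$.

Conversely, decompose $h$. Every cycle meets $V$, since arcs between auxiliary nodes decrease the second index. Hence all the paths and cycles split into hops. Let $g_{ik}(\pi_i(m))$ be the total weight of the hop $P_{ikm}$. For fixed $(i,k)$, these weights sum to $h_{a^3_{ik}}\le y_{(ik)}$, and we let $g_{ik}(i)$ be the remainder. Then $g$ is an allocation with lift $h$, so (A) holds. □

The theorem of Bauer, Haugland and Yuan follows.

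**Corollary 4** *For every instance $\mathcal I$ of MEMP, the relaxations of **F2**, **C2** and **S** admit the same vectors $y$, where $y_{(ik)}$ stands for $Y_{a^3_{ik}}$ in **S**. In particular,*

$$
\zeta(\mathbf{F2},\mathcal I)=\zeta(\mathbf S,\mathcal I)=\zeta(\mathbf{C2},\mathcal I).
$$

**Proof.** In $\mathbf{S^{LP}}$, raising $Y$ to $Y^y$ preserves feasibility and cost. By Propositions 2 and 3, each relaxation therefore admits $y\in[0,1]^A$ exactly when (A) holds for every $d\in D$. The three objectives are the same function of $y$. □

## 5 FURTHER EQUIVALENCES

### 5.1 Projection of Flows

For normalized $y$, the flows of **S** project exactly onto those of **F2** [2, Proposition 5]. This is the purpose of the greedy recursion in [2]. It can instead be obtained by applying Lemma 1 to one sender at a time.

**Proposition 5** *Let $d\in D$, and let $y\in[0,1]^A$ satisfy $\sum_k y_{(ik)}\le1$ for all $i\in V$. A vector $f$ lies in $\mathcal F(G,b^d)$ and satisfies (1) if and only if there is an $h\in\mathcal F(H,B^d)$ with $h\le Y^y$ and $h_{a^1_{ik}}=f_{(ik)}$ for all $i,k$.*

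**Proof.** The values of a lift on the arcs $a^1_{ik}$ form the flow of its allocation. By the proof of Proposition 3, any $h$ as in the statement is a lift. Hence $f$ is the flow of an allocation, lies in $\mathcal F(G,b^d)$, and satisfies (1).

Conversely, let $f\in\mathcal F(G,b^d)$ satisfy (1), and fix $i$. Let $y^i$ agree with $y$ on the arcs leaving $i$ and vanish elsewhere. Put $b_j=f_{ij}$ for $j\ne i$, and $b_i=-\sum_{j\ne i}f_{ij}$. For $S\subsetneq V$, we have $b(\bar S)\le0$ if $i\in\bar S$, while (1) gives $b(\bar S)\le\kappa_{y^i}(S)$ if $i\in S$. Lemma 1 yields an allocation of $y^i$ with net inflow $b$. Its flow uses only arcs leaving $i$, so it equals $f$ on these arcs.

Summing over $i$ gives an allocation of $y$ with flow $f$. Its lift carries at most $\sum_k y_{(ik)}\le1$ on each arc $a^1_{im}$ or $a^2_{im}$, and is therefore the required $h$. □

### 5.2 The Weaker Formulations

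Put $x_{(ik)}=\sum_{\ell\ge k}y_{(i\ell)}$. The model **F1** of [2] replaces (1) by $f^d\le x$, and the model **C1** replaces $\kappa_y(S)$ by $\sum_{i\in S}\sum_{j\in\bar S}x_{ij}$. Their relaxations have equal value by the ordinary max-flow min-cut theorem [2, Proposition 3].

Our argument covers this case too. The proof of Lemma 1 is valid for arbitrary ranges that contain the sender, if $\kappa$ is read as the total size of the transmissions from $S$ whose range meets $\bar S$. Take sizes $x_{(ik)}$ and ranges $\{i,\pi_i(k)\}$. The constraints of **C1** then yield unit flows $f^d\le x$. The converse holds because at least one unit of $f^d$ crosses every cut separating $i_0$ from $d$.

## 6 CONCLUSIONS

The relaxations of **F2**, **C2** and **S** all express one requirement: for each destination, the transmissions can be divided among the nodes in range so as to carry a unit of flow from the source. The only substantial step is to obtain such a division from the cut constraints, and a least-squares choice provides it.

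That step does not use the nesting of the ranges, which serves only to describe allocations compactly, through (1) or through $H$. The argument may therefore also be useful in comparing models for directional antennas, where ranges need not be nested.
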